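# Implicit Regularization in Hierarchical Tensor Factorization: A Short Proof via Monomial Expansion

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical tensor factorization offers a setting in which implicit regularization can be analyzed for networks that are both deep and non-linear. The main theorem of Razin, Maman and Cohen (2022) gives a differential equation for the norms of its local components under gradient flow, and underlies their account of its bias towards low hierarchical tensor rank. The original proof rests on nine lemmas and on the existence and uniqueness theorem for differential equations. We derive the theorem from a single identity, obtained by multiplying out the factorization, and two uses of the chain rule. The argument is self-contained and covers every mode tree and every time, including times at which a component vanishes. It also needs fewer assumptions: the loss need only be differentiable, and only the component under study need be balanced.

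## 1 Introduction

Overparameterized neural networks can fit their training data in many ways, and gradient-based training tends to select solutions that generalize. Factorization models allow this *implicit regularization* to be examined precisely. In matrix factorization (Arora et al., 2019) and tensor factorization (Razin et al., 2021), each component moves at a speed proportional to a power of its own size. Small components therefore linger near zero while large ones grow, which favors solutions of low rank.

Razin, Maman and Cohen (2022) extended this picture to *hierarchical tensor factorization*, a model that represents certain deep non-linear convolutional networks (Cohen et al., 2016). Their main theorem (Theorem 1 there) shows that the same law governs the model's *local components*. Its proof follows the recursive definition of the model. It propagates several properties up the tree, computes separately with rows and columns of weight matrices, and handles vanishing components by constructing an auxiliary gradient flow.

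This paper gives a shorter proof, based on two observations. First, when the factorization is multiplied out, all weight vectors of a local component occur in exactly the same terms. Rescaling any one of them thus has the same explicit effect on the output. Second, the norm of a balanced component is a power, with exponent at least one, of the squared norm of a single vector. It is therefore differentiable even where it vanishes, and no auxiliary flow is needed. The complete proof occupies Appendices B.1 and B.2, and uses only elementary algebra and calculus.

Section 2 recalls the laws for matrix and tensor factorizations, and Section 3 defines the hierarchical model. Section 4 presents the argument and compares it with the original one. Sections 5 and 6 discuss earlier work and conclude. Unbalanced initializations are treated in Appendix A.

## 2 Preliminaries: Matrix and Tensor Factorizations

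We write $[N]:=\{1,\ldots,N\}$. The symbols $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ and $\otimes$ denote the Euclidean norm, the Euclidean inner product and the tensor product. Standard basis vectors are denoted $\mathbf e_i$, and the rows and columns of a matrix $\mathbf W$ are $\mathbf W_{i,:}$ and $\mathbf W_{:,j}$.

The known results for matrix and tensor factorizations share one form. Under gradient flow over a loss $\mathcal L$, starting from a balanced initialization,
$$
\frac{d}{dt}\sigma(t)=\sigma(t)^{2-\frac2L}\,L\,\big\langle-\nabla\mathcal L(\mathcal W(t)),\mathcal C(t)\big\rangle .
$$
In Arora et al. (2019), $\mathcal W$ is a product of $L$ matrices, $\sigma$ is one of its singular values, and $\mathcal C$ is the outer product of the corresponding singular vectors. In Razin et al. (2021), $\mathcal W$ is a sum of tensor products of $L$ vectors, $\sigma$ is the norm of one summand, and $\mathcal C$ is that summand normalized. These results serve only as context, and are not used below.

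## 3 Hierarchical Tensor Factorization

We describe the model of Razin et al. (2022), first in words (Section 3.1) and then precisely (Section 3.2).

### 3.1 Informal Overview

The model assembles a tensor along a rooted tree. Leaves supply vectors, and each interior node forms linear combinations of tensor products of its children's outputs.

For our purposes it helps to picture a summation index at every node, and a weight matrix on the edge leading from every node to its parent. The root is given a dummy parent. Fixing the index at a node selects one row or column from each adjacent matrix, and these vectors make up a local component.

### 3.2 Formal Presentation

**Definition 1.** A *mode tree* $\mathcal T$ over $[N]$ is a finite rooted tree whose leaves are labeled $\{1\},\ldots,\{N\}$, and in which each interior node carries the union of its children's labels. We write $\mathrm{int}(\mathcal T)$ for the set of interior nodes, $C(\nu)$ for the children of $\nu$, and $Pa(\nu)$ for its parent. A node may have a single child, in which case the two count as distinct nodes.

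Fix mode dimensions $D_1,\ldots,D_N$ and positive integers $(R_\nu)_{\nu\in\mathrm{int}(\mathcal T)}$. Set $R_{\{n\}}:=D_n$ at the leaves, and $R_{Pa([N])}:=1$ for the dummy parent of the root. The parameters of the factorization are the *weight matrices* $\mathbf W^{(\mu)}\in\mathbb R^{R_\mu\times R_{Pa(\mu)}}$, $\mu\in\mathcal T$. For $j\in[R_{Pa(\mu)}]$, define
$$
\mathcal W^{(\mu,j)}:=
\begin{cases}
\mathbf W^{(\mu)}_{:,j} & \text{if }\mu\text{ is a leaf},\\[1mm]
\pi_\mu\Big(\sum_{i=1}^{R_\mu}\mathbf W^{(\mu)}_{i,j}\bigotimes_{c\in C(\mu)}\mathcal W^{(c,i)}\Big) & \text{otherwise},
\end{cases}
\tag{1}
$$
where $\pi_\mu$ sorts the modes by their leaf labels. The output at the root, $\mathcal W_{\mathrm H}:=\mathcal W^{([N],1)}\in\mathbb R^{D_1\times\cdots\times D_N}$, is the *end tensor*.

**Definition 2.** Let $\nu\in\mathrm{int}(\mathcal T)$ and $r\in[R_\nu]$. Denote by $\mathrm{LC}(\nu,r)$ the list of $L_\nu:=|C(\nu)|+1\ge2$ vectors formed by the row $\mathbf W^{(\nu)}_{r,:}$ and the columns $\mathbf W^{(c)}_{:,r}$, $c\in C(\nu)$. Their tensor product is the $(\nu,r)$'th *local component*. Its norm is
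$$
\sigma^{(\nu,r)}:=\prod_{\mathbf w\in\mathrm{LC}(\nu,r)}\|\mathbf w\|,
$$
and its *unbalancedness* is $\max_{\mathbf w,\mathbf w'\in\mathrm{LC}(\nu,r)}\big|\|\mathbf w\|^2-\|\mathbf w'\|^2\big|$. The component is *balanced* if its unbalancedness is zero.

**Definition 3.** If $\sigma^{(\nu,r)}>0$, the *direction* $\mathcal C^{(\nu,r)}$ is the end tensor obtained when, in Equation (1), the sum at node $\nu$ is restricted to $i=r$ and divided by $\sigma^{(\nu,r)}$. Equivalently, row $r$ of $\mathbf W^{(\nu)}$ is divided by $\sigma^{(\nu,r)}$ and its other rows are set to zero. If $\sigma^{(\nu,r)}=0$, then $\mathcal C^{(\nu,r)}:=0$.

Let $\mathcal L_{\mathrm H}:\mathbb R^{D_1\times\cdots\times D_N}\to\mathbb R$ be differentiable, and let $\phi_{\mathrm H}:=\mathcal L_{\mathrm H}(\mathcal W_{\mathrm H})$, viewed as a function of the weights. By *gradient flow* we mean any solution, on an interval $[0,T)$ with $T\le\infty$, of
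$$
\frac{d}{dt}\mathbf W^{(\mu)}(t)=-\frac{\partial\phi_{\mathrm H}}{\partial\mathbf W^{(\mu)}}\Big(\big(\mathbf W^{(\mu')}(t)\big)_{\mu'\in\mathcal T}\Big),\qquad\mu\in\mathcal T.
\tag{2}
$$

## 4 Analysis: Dynamics via Monomial Expansion

Section 4.1 explains the idea, Section 4.2 states the results, and Section 4.3 identifies the parts of the original proof that are removed.

### 4.1 Informal Overview

Under gradient flow, the squared norm of a weight vector changes according to how the objective responds to stretching that vector. This one directional derivative is all we need to know about the gradient.

It can be read off by multiplying out Equation (1), which produces one term for each choice of indices at all nodes. A vector of $\mathrm{LC}(\nu,r)$, whether a row or a column, occurs in precisely those terms whose index at $\nu$ equals $r$. These terms add up to $\sigma^{(\nu,r)}\mathcal C^{(\nu,r)}$.

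### 4.2 Evolution of Local Component Norms

The following identity is the only property of the factorization that the proof requires.

**Lemma 1.** *Take any weights, any $\nu\in\mathrm{int}(\mathcal T)$ and $r\in[R_\nu]$, and any $h\in\mathbb R$. Multiplying one vector $\mathbf w\in\mathrm{LC}(\nu,r)$ by $1+h$ changes the end tensor from $\mathcal W_{\mathrm H}$ to*
$$
\mathcal W_{\mathrm H}+h\,\sigma^{(\nu,r)}\mathcal C^{(\nu,r)}.
$$

*Proof sketch (proof in Appendix B.1).* In the expansion of Equation (1), terms with index $r$ at $\nu$ are multiplied by $1+h$, and all others are unchanged. ∎

The main theorem follows by differentiation.

**Theorem 1.** *Let $\nu\in\mathrm{int}(\mathcal T)$ and $r\in[R_\nu]$, and suppose that the $(\nu,r)$'th local component is balanced at time zero. Then, at every time $t$ of gradient flow, $\sigma^{(\nu,r)}$ is differentiable and*
$$
\frac{d}{dt}\sigma^{(\nu,r)}(t)=\sigma^{(\nu,r)}(t)^{2-\frac{2}{L_\nu}}\,L_\nu\,\big\langle-\nabla\mathcal L_{\mathrm H}(\mathcal W_{\mathrm H}(t)),\,\mathcal C^{(\nu,r)}(t)\big\rangle .
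\tag{3}
$$

*Proof sketch (proof in Appendix B.2).* Lemma 1 gives one explicit derivative for the squared norms of all vectors in the component. They therefore keep a common value $s(t)$, and it remains to differentiate $\sigma^{(\nu,r)}=s^{L_\nu/2}$. ∎

Theorem 1 of Razin et al. (2022) asserts Equation (3) when the loss is non-negative, differentiable and locally smooth, and all local components are balanced at initialization ("unbalancedness magnitude zero"). It is thus contained in the statement above.

On the way to Equation (3), the original proof establishes that a component which vanishes once vanishes always. Here that fact is not needed for the theorem, and can be deduced from it.

**Proposition 1.** *In the setting of Theorem 1, if $\nabla\mathcal L_{\mathrm H}$ is continuous, then $\sigma^{(\nu,r)}(t)$ is either identically zero or never zero.*

*Proof sketch (proof in Appendix B.3).* On compact time intervals, Equation (3) bounds the speed of $\sigma^{(\nu,r)}$ by a constant multiple of its value. ∎

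**Arbitrary initialization.** Lemma 1 also yields the bounds of Razin et al. (2022, Theorem 2) for unbalanced components, with a slight improvement. See Appendix A.

### 4.3 Comparison with the Original Proof

The table lists the results on which the original proof depends, numbered as in Razin et al. (2022).

| Task | Original proof | This paper |
|---|---|---|
| Relate a weight vector to $\sigma^{(\nu,r)}\mathcal C^{(\nu,r)}$ | Inductions for homogeneity, additivity and propagation of zeros, then separate row and column computations (Lemmas 5, 6, 12) | One expansion (Lemma 1) |
| Differentiate squared norms | Gradient formulas for matrices, rows and columns (Lemmas 9, 10, 13) | Differentiate Lemma 1 at $h=0$ |
| Treat non-zero components | Conservation law (Lemma 2), product rule, and division by $\sigma^{(\nu,r)}$ | The same conservation law, then differentiate $s^{L_\nu/2}$ |
| Treat zero components | Vanishing gradients, an auxiliary flow, and existence and uniqueness of solutions (Lemmas 11, 14) | Covered by the previous row |

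The last row explains why local smoothness can be dropped: the new argument never appeals to uniqueness of the flow.

## 5 Related Work

The local components, their directions and Equation (3) are due to Razin et al. (2022), who built on Arora et al. (2019) and Razin et al. (2021). The thesis of Razin (2024) gives an account of this line of work. We keep their underlying plan of showing that the squared norms within a component have a common derivative. In particular, Equation (5) below is their Lemma 13, derived by a shorter route. Related dynamics were obtained for deep CP and Tucker factorizations by Hariz et al. (2022; 2024). Vanishing components have required special care even in the CP setting: Razin et al. (2021) give a separate argument for them, and Hariz et al. (2022) state their law at times when the component is non-zero. We are not aware of an earlier simplification of the hierarchical proof.

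Conservation of differences between squared norms is well known (Du et al., 2018), as is its derivation from rescaling symmetry (Kunin et al., 2021; Głuch and Urbanke, 2021). Furman et al. (2026) show that gradient flow preserves balancedness in tree tensor networks. Our use of rescaling is borrowed from this literature. A symmetry argument stretches one vector while shrinking another, and concludes that two derivatives agree. Equation (3) also requires the value of the common derivative. Lemma 1 stretches a single vector, and so supplies both facts at once.

The expansion we use is also standard. It expresses a tensor network as a graphical model (Robeva and Seigal, 2019), or a sum-product network as a sum over induced trees (Zhao et al., 2016). Differentiating such a polynomial to collect the monomials containing a given variable is a familiar device in probabilistic inference (Darwiche, 2003; Zhao and Gordon, 2017). The contribution of this paper is to replace the recursive part of the original proof with this device, and to eliminate the separate analysis of vanishing components.

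## 6 Summary

The law governing local component norms in hierarchical tensor factorization has an elementary explanation. The vectors of a local component occur in the same terms of the end tensor, so their squared norms move together. If these start out equal, the component's norm is a power of their common value, and the chain rule gives the law at all times.

This proves the main theorem of Razin et al. (2022) in full, under weaker assumptions. Whether the dynamics lead to exact minimization of hierarchical tensor rank is a separate question, which they left open and which is not addressed here.

## A Local Component Norms Under Arbitrary Initialization

Without balancedness, Equation (3) continues to hold with its power of $\sigma^{(\nu,r)}$ replaced by a factor that can be bounded on both sides.

**Theorem 2.** *Suppose that the $(\nu,r)$'th local component has unbalancedness at most $\epsilon$ at time zero. At every time of gradient flow at which $\sigma:=\sigma^{(\nu,r)}$ is positive,*
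$$
\frac{d\sigma}{dt}=\kappa\,L_\nu\big\langle-\nabla\mathcal L_{\mathrm H}(\mathcal W_{\mathrm H}),\mathcal C^{(\nu,r)}\big\rangle
$$
*for some $\kappa=\kappa(t)$ satisfying*
$$
\sigma^{2-\frac2{L_\nu}}\le\kappa\le\Big(\sigma^{\frac2{L_\nu}}+\epsilon\Big)^{L_\nu-1}.
$$

*Proof sketch (proof in Appendix B.4).* The factor $\kappa$ is the average of $\sigma^2/\|\mathbf w\|^2$ over $\mathbf w\in\mathrm{LC}(\nu,r)$. The lower bound is the geometric mean of these numbers. The upper bound follows from conservation of unbalancedness. ∎

Theorem 2 of Razin et al. (2022) amounts to the same statement with lower bound $\sigma^2/(\sigma^{2/L_\nu}+\epsilon)$. That quantity is at most $\sigma^{2-2/L_\nu}$, so their inequalities follow for either sign of the inner product.

## B Deferred Proofs

Fix $\nu\in\mathrm{int}(\mathcal T)$ and $r\in[R_\nu]$, and abbreviate
$$
L:=L_\nu,\qquad\sigma:=\sigma^{(\nu,r)},\qquad\mathcal C:=\mathcal C^{(\nu,r)},\qquad\gamma:=\langle-\nabla\mathcal L_{\mathrm H}(\mathcal W_{\mathrm H}),\mathcal C\rangle .
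$$

### B.1 Proof of Lemma 1

Let $\rho$ range over all assignments of an index $\rho_\mu\in[R_\mu]$ to each node $\mu$, with $\rho_{Pa([N])}:=1$. Multiplying out Equation (1) gives
$$
\mathcal W_{\mathrm H}=\sum_\rho\Big(\prod_{\mu\in\mathcal T}\mathbf W^{(\mu)}_{\rho_\mu,\,\rho_{Pa(\mu)}}\Big)\;\mathbf e_{\rho_{\{1\}}}\otimes\cdots\otimes\mathbf e_{\rho_{\{N\}}}.
\tag{4}
$$
Indeed, each $\mathcal W^{(\mu,j)}$ is the analogous sum over the subtree rooted at $\mu$, with $\rho_{Pa(\mu)}=j$. At a leaf this reads $\mathbf W^{(\mu)}_{:,j}=\sum_i\mathbf W^{(\mu)}_{i,j}\mathbf e_i$. It passes from children to parent by distributivity, since an assignment on the subtree of $\mu$ consists of a value $\rho_\mu=i$ and an assignment on each child's subtree.

In a term of Equation (4), the matrix $\mathbf W^{(\nu)}$ contributes one factor, taken from row $\rho_\nu$. Each $\mathbf W^{(c)}$ with $c\in C(\nu)$ contributes one factor, taken from column $\rho_\nu$. Hence a term contains exactly one entry of every vector in $\mathrm{LC}(\nu,r)$ if $\rho_\nu=r$, and no entry of any of them otherwise. Multiplying $\mathbf w$ by $1+h$ therefore adds $h\mathcal S$ to the end tensor, where $\mathcal S$ is the sum of the terms with $\rho_\nu=r$.

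Finally, $\mathcal S=\sigma\mathcal C$. For $\sigma>0$, apply Equation (4) to the modified weights in Definition 3. For $\sigma=0$, some vector in $\mathrm{LC}(\nu,r)$ is zero, and hence so is every term of $\mathcal S$. ∎

### B.2 Proof of Theorem 1

Let $\mathbf w\in\mathrm{LC}(\nu,r)$. By Equation (2), Lemma 1 and the chain rule,
$$
\frac{d}{dt}\|\mathbf w\|^2
=-2\Big\langle\frac{\partial\phi_{\mathrm H}}{\partial\mathbf w},\mathbf w\Big\rangle
=-2\,\frac{d}{dh}\Big|_{h=0}\mathcal L_{\mathrm H}(\mathcal W_{\mathrm H}+h\sigma\mathcal C)
=2\sigma\gamma .
\tag{5}
$$
The right-hand side does not depend on the choice of $\mathbf w$. The $L$ squared norms agree at time zero, so they share a value $s(t)\ge0$ at all times, and $\sigma=s^{L/2}$.

Since $L\ge2$, the function $x\mapsto x^{L/2}$ is differentiable on all of $[0,\infty)$, endpoint included, with derivative $\frac L2x^{L/2-1}$ (where $x^0\equiv1$). Thus, at every time,
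$$
\frac{d\sigma}{dt}=\frac L2\,s^{\frac L2-1}\cdot2\sigma\gamma=s^{L-1}L\gamma=\sigma^{2-\frac2L}L\gamma .
$$
This is Equation (3). ∎

### B.3 Proof of Proposition 1

On a compact interval $[0,t_1]\subset[0,T)$, the weights and $\nabla\mathcal L_{\mathrm H}(\mathcal W_{\mathrm H})$ are bounded. So is $\mathcal C$: it is either zero or $\mathcal S/\sigma$, and the coefficient of each term in $\mathcal S/\sigma$ is a product of weights and entries of unit vectors. Hence $\gamma$ is bounded.

Since $2-2/L\ge1$, Equation (3) gives $|d\sigma/dt|\le M\sigma$ on this interval for some constant $M$. Then $e^{Mt}\sigma(t)$ is non-decreasing and $e^{-Mt}\sigma(t)$ is non-increasing, so
$$
e^{-Mt_1}\sigma(0)\le\sigma(t_1)\le e^{Mt_1}\sigma(0).
$$
Thus $\sigma(t_1)=0$ if and only if $\sigma(0)=0$. ∎

### B.4 Proof of Theorem 2

Let $x_1,\ldots,x_L$ be the squared norms of the vectors in $\mathrm{LC}(\nu,r)$, so that $\sigma^2=\prod_ix_i$. Equation (5) was derived without balancedness, and gives $dx_i/dt=2\sigma\gamma$. When $\sigma>0$, logarithmic differentiation yields
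$$
\frac{d\sigma}{dt}=\frac\sigma2\sum_{i=1}^L\frac{2\sigma\gamma}{x_i}=\kappa L\gamma,
\qquad\text{where}\qquad
\kappa:=\frac1L\sum_{i=1}^L\prod_{j\ne i}x_j .
$$
The $L$ numbers being averaged have product $\sigma^{2L-2}$. The inequality of arithmetic and geometric means therefore gives $\kappa\ge\sigma^{2-2/L}$.

For the upper bound we argue as in Razin et al. (2022). The differences $x_i-x_j$ are constant in time, so $x_j\le\min_ix_i+\epsilon\le\sigma^{2/L}+\epsilon$ for every $j$. Hence $\kappa\le(\sigma^{2/L}+\epsilon)^{L-1}$. ∎
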